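# Short-and-sparse Blind Deconvolution without Separation: A Sharp Length Threshold for One-signed Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing $\|x\|_1+\nu\|a\|_2^2$ over the factorizations of a blurred signal recovers the kernel when the point sources are farther apart than the kernel size. The region selector proposed for this model, however, gives a perfect score to every one-signed signal, no matter how crowded. We ask whether the model is sound on such signals. For random nonnegative sources of any density up to $1/2$, the answer depends on the length $n$ of the signal and on an explicit relative entropy $H$ of the kernel's autocorrelation. For every kernel, the truth is the only global minimizer up to shifts once $n$ and $n/\nu$ exceed roughly $e^{H}$. No separation, incoherence or invertibility is assumed. The exponent $H$ is sharp for every kernel after a faint halo is added, and for the binomial kernel as it stands. For the binomial kernel of size $k$ the transition occurs at $\log n\sim\kappa\sqrt k$, with $\kappa$ explicit, whereas the first isolated source appears when $\log n$ is of order $k$.

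**Key words.** Blind deconvolution, $\ell_1$ regularization, region selection, large deviations

**AMS subject classifications.** 94A08, 94A12, 60F10

## 1. Introduction.

In short-and-sparse (SaS) blind deconvolution one observes a circular convolution

$$b=a_0\otimes x_0\in\mathbb R^n \tag{1.1}$$

and seeks both the short kernel $a_0$ and the signal $x_0$. Let $\mathcal A_k$ be the set of vectors supported on $\{0,\dots,k-1\}$ whose entries sum to one, and let $\Omega_k=\{a\in\mathcal A_k:a\ge0\}$. For $a_0\in\Omega_k$, Wang, Li and Ji [12] analyzed the model

$$\min_{a\in\Omega_k,\ x\in\mathbb R^n}\ \|x\|_1+\nu\|a\|_2^2\quad\text{subject to}\quad a\otimes x=b. \tag{1.2}$$

The same problem over $\mathcal A_k$ will be called the *relaxed model*.

The guarantees of [12] rest on separation. If the nonzero entries of $x_0$ are at least $k$ apart, the truth minimizes (1.2) for $0<\nu\le\nu_0:=\|x_0\|_1/(2\|a_0\|_2^2)$. It is the only minimizer up to shifts if, in addition, entries of equal sign are $2k$ apart. An approximate version holds when less than 21% of the mass of $x_0$ violates these conditions.

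To find separated regions, the selector of [12] smooths the data with a normalized Gaussian $g$ and looks for a small drop $\|b\|_1-\|g\otimes b\|_1$. This drop measures cancellation between signs. If $x_0\ge0$ it is zero, even when half of all positions carry a source. Nonnegative sources are also the usual case in astronomy and fluorescence microscopy. This suggests a question:

*Is the model (1.2) sound on crowded one-signed signals, which its selector cannot tell from separated ones?*

On such signals the $\ell_1$ term does not favor sparsity. Every feasible $x$ has the same sum as $x_0$. Writing $x_-=\max(-x,0)$, we get

$$\big(\|x\|_1+\nu\|a\|_2^2\big)-\big(\|x_0\|_1+\nu\|a_0\|_2^2\big)=2\|x_-\|_1-\nu\big(\|a_0\|_2^2-\|a\|_2^2\big). \tag{1.3}$$

So the model is sound only if deconvolving by any kernel of smaller norm produces a negative entry somewhere. We determine how long a random signal must be for this to happen.

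**Notations.** Vectors are indexed by $\mathbb Z_n$, and $n\ge\max(2k,3)$. We write $\delta$ for the unit impulse and $\mathcal S_j$ for the cyclic shift by $j$. The characters are $\chi_\xi[j]=e^{2\pi \mathrm i j\xi/n}$, and $\hat x(\xi)=\sum_jx[j]\overline{\chi_\xi[j]}$. The pairing $\langle u,v\rangle=\sum_ju[j]v[j]$ is bilinear. The uniform probability vector on $[-m,m]$ is $U_m$. The letter $C$ denotes absolute constants.

**Organization.** Section 1.1 discusses earlier work. Section 1.2 states the results, and Section 1.3 relates them to region selection. Sections 2.1–2.3 prove exact recovery, and Section 2.4 proves sharpness. Section 3 concludes.

### 1.1. Related works.

Without a kernel penalty, $\ell_1$ minimization over the simplex admits the no-blur solution as a global minimizer [1]. The closest work to ours is [12], which shows that the penalty in (1.2) repairs this for separated signals. We know of no published exact recovery result for (1.2) without separation.

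Overlapping sources have been treated for other formulations, with symmetric Bernoulli–Gaussian signals of density $\theta$. For generic kernels, Zhang, Kuo and Wright [13] approximately recover a truncated shift when $\theta\lesssim k^{-2/3}$. Kuo, Lau, Zhang and Wright [10] obtain exact recovery when $\theta\lesssim k^{-3/4}$, under an incoherence condition that excludes wide smooth kernels. Sun and Donoho [11] reach constant density with a convex program, given an invertible filter and an initial approximation of it. These works provide algorithms. Our results concern global minimizers, and they hold at constant density for all kernels.

There is a parallel in nonnegative matrix factorization, where separability can be weakened to the sufficiently scattered condition [8]. The recovery guarantee of Degleris and Gillis [4] for the convolutive case assumes separability and many channels. Positivity of the input has also been used to estimate autoregressive filters [6].

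Our proof borrows two classical ideas. Dyer, Füredi and McDiarmid [5] showed that a large-deviation rate decides which points lie in the convex hull of exponentially many random vectors; see [2] for later developments. Hardy and Littlewood [9] compared power sums of functions whose Fourier coefficients are dominated in modulus.

### 1.2. Main results.

Throughout, $x_0[i]=\beta_iv_i$. The $\beta_i$ are Bernoulli variables with mean $\theta\in(0,1/2]$, the amplitudes $v_i\in(0,1]$ are identically distributed, and all are independent. Put $\mu=\mathbb E\,x_0[i]$ and $q=\theta/(1-\theta)$.

For $|c|\le1$, the relative entropy of the Bernoulli law with mean $\theta(1-c)$ with respect to the one with mean $\theta$ is

$$I(c)=\theta(1-c)\log(1-c)+(1-\theta)(1+qc)\log(1+qc).$$

Its Taylor series is

$$I(c)=\sum_{l\ge2}\gamma_lc^l,\qquad \gamma_l=\frac{\theta\,(1+(-1)^lq^{l-1})}{l(l-1)}. \tag{1.4}$$

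Since $q\le1$, every $\gamma_l$ is nonnegative. For a vector $c$ with $\|c\|_\infty\le1$, put $D(c)=\sum_jI(c[j])$.

**Definition 1.1.** *The autocorrelation of $a_0$ is $\rho[j]=\langle a_0,\mathcal S_ja_0\rangle/\|a_0\|_2^2$. Its* dip entropy *is $H(a_0)=D(\rho)$.*

Thus $H(a_0)$ is the large-deviation cost of a dip in which the density of sources at offset $j$ falls to $\theta(1-\rho[j])$.

**Theorem 1.2 (Exact recovery for every kernel).** *There is an absolute constant $C$ with the following property. Let $a_0\in\Omega_k$ and $0<s\le1$, and suppose that*

$$n\ \ge\ Q:=e^{(1+s)H(a_0)}\Big(\frac{Ck\log n}{\mu}\Big)^{C/s}.$$

*Then the following holds with probability at least $1-1/n$. For all $0<\nu\le n/Q$, the global minimizers of (1.2), and of the relaxed model, are exactly the pairs $(\mathcal S_ja_0,\mathcal S_{-j}x_0)$ with $\mathcal S_ja_0\in\Omega_k$.*

For the converse, let $\nu^*$ be the supremum of the weights $\nu\ge0$ for which $(a_0,x_0)$ is a global minimizer. Theorem 1.2 gives $\nu^*\ge n/Q$. The equality $\nu^*=0$ means that no positive weight works.

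**Theorem 1.3 (Sharpness of the exponent).** *Let $v_i\equiv1$. For each $s\in(0,1)$ there is a constant $C_s$ with the following property. Take any $a_1\in\Omega_r$, put $m=\lceil C_sr\rceil$ and $k=r+2m$, and let*

$$a_0=\mathcal S_ma_1\otimes\big((1-\eta)\delta+\eta U_m\big).$$

*Then, for all $n\ge 2k$,*

$$\mathbb P(\nu^*>0)\le2n\,e^{-(1-s)H(a_0)},\qquad \mathbb E\,\nu^*\le k^2n\,e^{-(1-s)H(a_0)}$$

*in each of the following cases:*

*(a) the relaxed model, with $\eta=0$;*

*(b) the model (1.2), with $0<\eta<\eta_0$, where $\eta_0>0$ depends only on $a_1,\theta,s$.*

For the standard discrete Gaussian, neither a halo nor a larger window is needed.

**Theorem 1.4 (Sharp threshold for the binomial kernel).** *Fix $\theta$, let $v_i\equiv1$ and $a_0[j]=2^{-(k-1)}\binom{k-1}{j}$, and put*

$$\kappa=\int_{\mathbb R}I(e^{-y^2})\,dy=\sqrt\pi\sum_{l\ge2}\frac{\gamma_l}{\sqrt l}.$$

*Consider the model (1.2) as $k\to\infty$ with $(\log n)/\sqrt k\to\alpha\in(0,\infty)$.*

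*(a) If $\alpha<\kappa$, then $\nu^*=0$ with probability tending to one.*

*(b) If $\alpha>\kappa$, then $(\log\nu^*)/\sqrt k\to\alpha-\kappa$ in probability. With probability tending to one, the truth is the unique global minimizer for every $0<\nu<\nu^*$.*

For example, $\kappa\approx0.759$ when $\theta=1/2$.

*Remark 1.5.* Some hypothesis is needed for a converse. The constant kernel has the least norm in $\Omega_k$, so by (1.3) it is optimal for every $x_0\ge0$.

The idea of the proof is as follows. A competitor formally has $x=u\otimes x_0$ with $a\otimes u=a_0$. If $\|a\|_2<\|a_0\|_2$, then $\langle u,c\rangle>1$ for some $c$ with the same Fourier modulus as $\rho$. Where the local density of sources is $\theta(1-c)$, the signal $x$ is near $\mu(1-\langle u,c\rangle)<0$. Such places occur with frequency about $e^{-D(c)}$, and $D(c)$ is largest at $c=\rho$. The main technical difficulty is that $\hat a$ may vanish, so that $u$ need not exist.

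### 1.3. Consequences for region selection.

Since $0\le\rho\le1$ and $\sum_j\rho[j]=\|a_0\|_2^{-2}\le k$, (1.4) gives

$$\tfrac{\theta}{2}\|\rho\|_2^2\ \le\ H(a_0)\ \le\ \|\rho\|_2^2\log\tfrac1{1-\theta}\ \le\ k\log\tfrac1{1-\theta}.$$

The expected number of sources with no neighbor closer than $k$ is $n\theta(1-\theta)^{2k-2}$. So, for a fixed signal law and large $k$, every kernel is recovered by about the square root of the length at which the first isolated source appears. If $\|\rho\|_2$ is bounded, a length polynomial in $k$ suffices.

In Theorem 1.4, with probability tending to one, every interval of length $k$ contains at least $\theta k/2$ sources. No region is then even approximately separated. The weight $\nu_0$ is also too large there, by a factor $e^{(\kappa+o(1))\sqrt k}$ in case (b).

The proofs show where the evidence for the kernel lies. The wrong kernels in Section 2.4 produce negative entries only near sites that are unusually dim relative to their surroundings. The reblurring score does not detect these sites.

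## 2. Main body.

We first prove two deterministic lemmas, and then two lemmas on the random signal. Together they give Theorem 1.2. The last subsection constructs the competitors for Theorems 1.3 and 1.4. We write $H=H(a_0)$.

### 2.1. Dip entropy and the autocorrelation.

We have $\gamma_l\le2\theta/(l(l-1))$, and $1-t^l\le\sqrt{l(1-t)}$ for $0\le t\le1$. Hence (1.4) gives

$$I(y)\le2\theta y^2,\qquad I(y)-I(ty)\le6\theta y^2\sqrt{1-t}\qquad(|y|\le1,\ 0\le t\le1). \tag{2.1}$$

**Lemma 2.1.** *Let $c\in\mathbb R^n$ satisfy $|\hat c|\le\hat\rho$. Then $\|c\|_\infty\le1$ and $D(c)\le H$. Suppose further that $c'[j]=t_jc[j]$, where $0\le t_j\le1+(24k)^{-2}$ and $\|c'\|_\infty\le1$. Then $D(c')\le H+1$.*

*Proof.* Fourier inversion gives $|c[j]|\le\rho[0]=1$. For every integer $l\ge2$,

$$\sum_jc[j]^l=n^{1-l}\sum_{\xi_1+\dots+\xi_l=0}\hat c(\xi_1)\cdots\hat c(\xi_l)\le\sum_j\rho[j]^l.$$

Multiplying by $\gamma_l\ge0$ and summing gives $D(c)\le H$. The case $l=2$ gives $\|c\|_2^2\le k$.

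The function $I$ is convex with minimum at $0$, so factors $t_j\le1$ do not increase it. By (2.1), the other factors add at most $3\|c'\|_2^2/(24k)\le1$. ∎

**Lemma 2.2.** *Let $a,u\in\mathbb R^n$ satisfy $\|a\|_2\le\|a_0\|_2$ and $\|a\otimes u-a_0\|_2\le\zeta\|a_0\|_2$. Then there is $c\in\mathbb R^n$ with $|\hat c|=\hat\rho$ and $\langle u,c\rangle\ge1-3\zeta$. If this $c$ also satisfies $\langle u,c\rangle\le1+\zeta$ and $\|c\|_\infty\ge1-\eta$, then for some shift and sign,*

$$\|\pm\mathcal S_ja-a_0\|_2\le(\sqrt{8\zeta}+\sqrt{2\eta})\,\|a_0\|_2.$$

*Proof.* Scale both kernels so that $\|a_0\|_2=1$, and let $\operatorname{avg}$ denote the mean over all frequencies. Write $\hat u=t\phi$ with $t\ge0$ and $|\phi|=1$, taking $\phi=1$ where $t=0$. Put $f=|\hat a_0|^2=\hat\rho$ and $\hat c=\phi f$. Then $c$ is real and $\langle u,c\rangle=\operatorname{avg}(tf)$.

Let $d=\hat a\hat u-\hat a_0$ and $g=\operatorname{Re}(\hat a\phi\overline{\hat a_0})$, so that $tg\ge f-|d||\hat a_0|$. We claim that

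$$g+tf\ge2f-|d|\,(|\hat a|+2|\hat a_0|).$$

If $|d|<|\hat a_0|$, then $g>0$, and $g+tf\ge2\sqrt{ftg}\ge2(f-|d||\hat a_0|)$. Otherwise $g\ge-|d||\hat a|$ and $f\le|d||\hat a_0|$. This proves the claim.

Averaging gives $\operatorname{avg}g+\langle u,c\rangle\ge2-3\zeta$. Since $\operatorname{avg}g\le1$, the first assertion follows.

If $\langle u,c\rangle\le1+\zeta$, then $\operatorname{avg}g\ge1-4\zeta$, so $\operatorname{avg}|\hat a\phi-\hat a_0|^2\le8\zeta$. If $\pm c[j]\ge1-\eta$, the function $\psi(\xi)=\pm e^{-2\pi \mathrm i j\xi/n}$ satisfies $\operatorname{avg}(f|\phi-\psi|^2)\le2\eta$. The second assertion now follows from

$$|\hat a\psi-\hat a_0|\le|\hat a\phi-\hat a_0|+|\hat a_0||\phi-\psi|.\qquad∎$$

### 2.2. Uniform estimates over all competitors.

Assume the hypotheses of Theorem 1.2. For a large absolute constant $C_0$, set

$$R=\big\lceil(C_0k\log n/\mu)^{C_0}\big\rceil,\qquad L=R^{100},\qquad T=(1+s)(H+1)+\frac{600}{s}\log R.$$

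The number $R$ exceeds $k$, $\log n$, $1/\mu$ and the absolute constants below. By taking the constant in Theorem 1.2 large enough, we ensure that

$$n\ge R^{1000}e^T,\qquad \nu e^T/n\le R^{-1000}. \tag{2.2}$$

We will use a standard estimate. Let $d\le3$, and let $\phi_1,\dots,\phi_d$ be functions bounded by one with $\mathbb E\phi_t(x_0[i])=0$. For fixed complex coefficients $c$, with probability at least $1-n^{-10}$,

$$\Big|\sum_{i_1,\dots,i_d\ \text{distinct}}c_{i_1\dots i_d}\prod_{t=1}^d\phi_t(x_0[i_t])\Big|\le C\|c\|_2\log^3n. \tag{2.3}$$

Indeed, Burkholder's inequality [3] gives $\|\sum_i\Delta_i\|_{L^p}^2\le p^2\sum_i\|\Delta_i\|_{L^p}^2$ for martingale differences and $p\ge2$. Split the sum according to the order of the indices and apply this $d$ times. The $L^p$ norm is then at most $Cp^d\|c\|_2$, and Markov's inequality with $p=10\log n$ gives (2.3).

Let $y=x_0-\mu$. Its entries are bounded by one and have variance $\sigma^2\ge\mu^2$, because $\theta\le1/2$. For an interval $J\subset\{1,\dots,n-1\}$, define the unit vector $p_J$ by $\hat p_J=\sqrt{n/|J|}\,\mathbf 1_J$. We call the signals $p_J\otimes y$ and $\chi_\xi$ ($\xi\ne0$) *atoms*. There are at most $n^2$ atoms, and each has sum zero.

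Call a real triple $(a,h,z)$ *admissible* if:

- $a\ne0$, and $a,h$ are supported in $(-2k,2k)$;
- $\sum_iz[i]=0$;
- $\hat a\hat z=\hat h\hat x_0$ at all nonzero frequencies.

The next lemma is our substitute for division by $\hat a$.

**Lemma 2.3.** *With probability at least $1-n^{-5}$, the following holds. For every admissible triple and every $E>0$ with $\|z\|_2\le E\sqrt n$, there is $w\in\mathbb R^n$ such that:*

*(i) $\|w\|_2\le RE$ and $\|a\otimes w-h\|_2\le Rn^{-1/2}\|h\|_2$;*

*(ii) $w=\sum_J\alpha_Jp_J$ and $z=w\otimes y+\sum_{\xi\ne0}\alpha_\xi\chi_\xi$, with $\sum|\alpha_J|+\sum|\alpha_\xi|\le RE$;*

*(iii) $\|z\|_\infty\le RE$;*

*(iv) $\big(\frac1n\sum_{i:\beta_i=0}z[i]^2\big)^{1/2}\ge\|z\|_2/\sqrt{2n}-2|w[0]|-R^2n^{-1/4}E$.*

*Proof.* The quantity $n^{-1}\sum_{\xi\in J}|\hat y(\xi)|^2$ is the quadratic form in $y$ of a projection of rank $|J|$. By (2.3), it differs from $\sigma^2|J|$ by at most $C\sqrt{|J|}\log^3n$. So, outside an event of probability $3n^{-7}$, every $J$ satisfies

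$$\sum_{\xi\in J}|\hat y(\xi)|^2\ge n\big(\tfrac12\sigma^2|J|-K\big),\qquad \|p_J\otimes y\|_\infty\le C\log^3n, \tag{2.4}$$

where $K=C\sigma^{-2}\log^6n$.

Scale $(h,z)$ so that $E=1$. On $G=\{\xi\ne0:\hat a(\xi)\ne0\}$, put $\psi=\hat h/\hat a$. The complement of $G$ has at most $4k$ points. The superlevel sets in $G$ of $|\psi|$, $\pm\operatorname{Re}\psi$ and $\pm\operatorname{Im}\psi$ are determined by signs of trigonometric polynomials of degree less than $4k$. Each is therefore a union of at most $Ck$ disjoint intervals.

Since $\hat z=\psi\hat y$ on $G$, (2.4) gives

$$n^2\ge\int_0^n\sum_{|\psi(\xi)|^2>t}|\hat y(\xi)|^2\,dt\ge n\Big(\frac{\sigma^2}2\sum_G\min(|\psi|^2,n)-CkKn\Big).$$

Thus $n^{-1}\sum_G\min(|\psi|^2,n)\le M^2$, where $M^2=Ck\mu^{-4}\log^6n$.

Let $\Gamma=\{\xi\in G:|\psi|^2\le n\}$, and define $\hat w=\psi\mathbf 1_\Gamma$. Then $w$ is real, $\|w\|_2\le M$, and $|\Gamma^c|\le2M^2$. The transform of $a\otimes w-h$ is $-\hat h\mathbf 1_{\Gamma^c}$, and $|\hat h|\le2\sqrt k\|h\|_2$. This proves (i).

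The transform of $z-w\otimes y$ is $\hat z\mathbf 1_{\Gamma^c}$, so $\sum|\alpha_\xi|\le\sqrt2M$ by Cauchy–Schwarz. Next, write the positive part of $\operatorname{Re}\hat w$ as $\int_0^{\sqrt n}\mathbf 1_{A_t}dt$, where $A_t$ is its superlevel set. This set consists of at most $Ck$ intervals and has at most $n\min(1,M^2/t^2)$ points. Hence $\mathbf 1_{A_t}$ is a combination of the $\hat p_J$ with coefficient sum at most $Ck\min(1,M/t)$. Integrating, and treating the negative and imaginary parts alike, gives $\sum|\alpha_J|\le CkM\log n$. These bounds prove (ii), and with (2.4) they prove (iii).

For (iv), put $z^\circ=z-w[0]y$. It is the same combination of the modified atoms $p_J\otimes y-p_J[0]y$ and $\chi_\xi$. The $i$th entry of a modified atom does not involve $x_0[i]$.

For two modified atoms $f,f'$, expand $\sum_i(\beta_i-\theta)f[i]f'[i]$, writing each square $y[j]^2$ as $(y[j]^2-\sigma^2)+\sigma^2$. This produces at most three sums of the form (2.3), each with $\|c\|_2\le\sqrt n$. Outside an event of probability $3n^{-6}$, all of these sums, for all pairs, are at most $C\sqrt n\log^3n$. By bilinearity,

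$$\sum_{i:\beta_i=0}z^\circ[i]^2\ge(1-\theta)\|z^\circ\|_2^2-R^3\sqrt n.$$

Since $\|z-z^\circ\|_2\le|w[0]|\sqrt n$, (iv) follows. ∎

Call $c\in\mathbb R^n$ a *profile* if it is supported in $[-L,L]$, $\|c\|_\infty\le1$, and $D(c)\le H+1$. We next construct weights that average over the places where the local density of sources follows a given profile.

**Lemma 2.4.** *With probability at least $1-n^{-5}$, each profile $c$ has a weight vector $\omega\ge0$ such that*

$$\|\omega\|_\infty\le e^T/n,\qquad \Big|\sum_i\omega[i]-1\Big|\le R^{-100},\qquad |\langle\omega,z\rangle+\mu\langle w,c\rangle|\le R^{-100}E.$$

*The last bound holds for all $z,w,E$ as in Lemma 2.3(ii). If $c[0]=1$, then $\omega$ vanishes on the support of $x_0$. For $c=\delta$ one has $\omega[i]=(1-\beta_i)/((1-\theta)n)$.*

*Proof.* Round the entries of $c$ toward zero to multiples of $1/n$. This does not increase $D(c)$, preserves the value $1$, and changes each $\langle p_J,c\rangle$ by at most $n^{-1/2}$. It leaves at most $(2n+1)^{2L+1}$ profiles. Fix one, and define

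$$\Lambda_i=\prod_{|j|\le L}\Big(\beta_{i-j}(1-c[j])+(1-\beta_{i-j})(1+qc[j])\Big).$$

Put $G_i=\Lambda_i\mathbf 1_{\{\Lambda_i\le e^T\}}$ and $\omega[i]=G_i/n$. The bound on $\|\omega\|_\infty$ and the last two assertions are immediate.

*Expectations.* The $j$th factor $F$ of $\Lambda_i$ lies in $[0,2]$, and it satisfies $\mathbb EF=1$ and $\mathbb EF\log F=I(c[j])$. Put $t=s/3$. Comparing second derivatives shows that, on $[0,2]$,

$$F^{1+t}-1-(1+t)(F-1)\le t(1+t)2^t(F\log F-F+1).$$

Since $(1+t)2^t\le1+s$, independence gives $\mathbb E\Lambda_i^{1+t}\le e^{t(1+s)(H+1)}$. Hence

$$\mathbb E(\Lambda_i-G_i)\le e^{-tT}\,\mathbb E\Lambda_i^{1+t}\le R^{-200}.$$

Also $\mathbb E\Lambda_i=1$ and $\mathbb E(\Lambda_iy[i-j])=-\mu c[j]$. Therefore

$$|\mathbb EG_i-1|\le R^{-200},\qquad |\mathbb E(G_iy[i-j])+\mu c[j]|\le R^{-200},\qquad \mathbb EG_i^2\le e^T. \tag{2.5}$$

*Fluctuations.* Let $G_i'=G_i-\mathbb EG_i$. An atom $f$ has sum zero, so $n\langle\omega,f\rangle=\sum_iG_i'f[i]$.

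Partition $\mathbb Z_n$ into at most $4L+1$ classes, in each of which the windows $i+[-L,L]$ are disjoint. Fix a class $\{i_1,\dots,i_N\}$ with windows $W_1,\dots,W_N$, and let $W_0$ be the complement of their union. Split

$$(p_J\otimes y)[i_l]=Z_l^-+Z_l^0+Z_l^+$$

into the contributions of $W_0\cup\dots\cup W_{l-1}$, of $W_l$, and of the later windows. We always have $|Z_l^0|\le\sqrt{2L+1}\le L$. By (2.3), outside an event of probability $2n^{-7}$ that does not involve $c$, all the $|Z_l^\pm|$ are at most $L$. We may therefore replace $Z_l^\pm$ by zero whenever its modulus exceeds $L$.

The sum $\sum_lG'_{i_l}Z_l^-$ is then a martingale as the windows are revealed in increasing order. The sum $\sum_lG'_{i_l}Z_l^+$ is a martingale in decreasing order. The sum $\sum_lG'_{i_l}Z_l^0$ has independent terms. After centering, each of the three has increments at most $B=2Le^T$ and total conditional variance at most $V=nL^2e^T$.

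Freedman's inequality [7] bounds the probability that a real martingale of this kind deviates by $u$ by $2\exp(-u^2/(2V+2Bu/3))$. For $u=nR^{-300}$, this is at most $2\exp(-R^{200}/4)$ by (2.2). Apply it to the real and imaginary parts of the three sums, and also to $\sum_lG'_{i_l}\chi_\xi[i_l]$ for every $\xi$, including $\xi=0$. Counting all rounded profiles, atoms and classes, there are at most $\exp(R^{102})$ sums. So a union bound applies.

Summing over the classes and using (2.5), we find that each of

$$\Big|\sum_i\omega[i]-1\Big|,\qquad |\langle\omega,\chi_\xi\rangle|\quad(\xi\ne0),\qquad |\langle\omega,p_J\otimes y\rangle+\mu\langle p_J,c\rangle|$$

is at most $3R^{-150}$, the rounding error included. Linearity completes the proof. ∎

### 2.3. Exact recovery.

*Proof of Theorem 1.2.* Let $\bar x=n^{-1}\sum_ix_0[i]$. We work on the events of Lemmas 2.3 and 2.4, together with the event $|\bar x-\mu|\le R^{-100}$ supplied by (2.3). Their intersection has probability at least $1-1/n$.

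Let $(a,x)$ be feasible for the relaxed model, with objective value at most that of the truth. It suffices to show that it is a shift of the truth. By (1.3),

$$2\|x_-\|_1\le\nu(\|a_0\|_2^2-\|a\|_2^2). \tag{2.6}$$

In particular, $\|a\|_2\le\|a_0\|_2\le1$, $\|a\|_1\le\sqrt k\|a_0\|_2$, and $\|x_-\|_1\le\nu/2$.

*Step 1: the kernel is close to a shift of $a_0$.* The triple $(a,a_0,z)$ with $z=x-\bar x$ is admissible, and $\|z\|_1\le2\|x\|_1\le4n$. Lemma 2.3(iii) gives

$$\|z\|_2^2\le4n\|z\|_\infty\le4R\sqrt n\,\|z\|_2.$$

So we may take $E=4R$ in Lemma 2.3. Let $w$ be the resulting vector.

For any profile $c$, we have $\langle\omega,x\rangle\ge-\|\omega\|_\infty\|x_-\|_1\ge-R^{-1000}$ by (2.2). On the other hand, $\langle\omega,x\rangle=\bar x\sum_i\omega[i]+\langle\omega,z\rangle$. With $\zeta=R^{-90}$, Lemma 2.4 yields

$$\langle w,c\rangle\le1+\zeta\qquad\text{for every profile }c. \tag{2.7}$$

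Let $\varphi[j]=\max(1-|j|/L,0)$, and let $u=\varphi w$ be the entrywise product. Since $\varphi$ is $1/L$-Lipschitz,

$$\|a\otimes u-a_0\|_2\le\frac kL\|a\|_1\|w\|_2+\|a\otimes w-a_0\|_2+\frac kL\|a_0\|_2\le\zeta\|a_0\|_2.$$

Take $c$ from Lemma 2.2. By Lemma 2.1, $\varphi c$ is a profile, so $\langle u,c\rangle=\langle w,\varphi c\rangle\le1+\zeta$.

Put $\eta=R^{-80}$. If $\|c\|_\infty<1-\eta$, then $(1+\eta)\varphi c$ is also a profile. In that case (2.7) gives $(1+\eta)(1-3\zeta)\le1+\zeta$, which is false. Hence Lemma 2.2 gives

$$\|\pm\mathcal S_ja-a_0\|_2\le R^{-39}\|a_0\|_2.$$

The sign is positive, since both kernels sum to one and have at most $k$ nonzero entries. The two supports must meet, so $|j|<k$.

Replace $(a,x)$ by $(\mathcal S_ja,\mathcal S_{-j}x)$. Then (2.6) still holds, and $h=a_0-a$ satisfies $\|h\|_2\le R^{-39}$.

*Step 2: the error vanishes.* Now put $z=x-x_0$. Since $a\otimes z=h\otimes x_0$, the triple $(a,h,z)$ is admissible. For any $E$ allowed in Lemma 2.3, with its new vector $w$, part (i) gives

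$$\|h\|_2\le2\|a\otimes w\|_2\le R^2E.$$

If $z=0$, letting $E\to0$ gives $h=0$, and we are done. Suppose that $z\ne0$, and take $E=\|z\|_2/\sqrt n$.

By (2.6), $\|x_-\|_1\le\nu\|h\|_2\le\nu R^2E$. If a profile has $c[0]=1$, then $\langle\omega,z\rangle=\langle\omega,x\rangle\ge-R^{-998}E$. Hence

$$\langle w,c\rangle\le R^{-98}E\qquad\text{for every profile with }c[0]=1. \tag{2.8}$$

In the other direction, $\|a\|_2\le\|a_0\|_2$ implies $\langle h,a_0\rangle\ge0$. Therefore

$$\|a_0\|_2^2\langle w,\rho\rangle=\langle h,a_0\rangle+\langle a\otimes w-h,a_0\rangle+\langle h\otimes w,a_0\rangle\ge-Rn^{-1/2}\|h\|_2-\|h\|_2\|w\|_2.$$

Since $\|a_0\|_2^2\ge1/k$, it follows that

$$\langle w,\rho\rangle\ge-R^{-36}E. \tag{2.9}$$

For $j\ne0$ we have $\rho[j]\le1-k^{-2}$. To see this, view $a_0$ on $\mathbb Z$, where $a_0$ and $\mathcal S_{kj}a_0$ have disjoint supports. Telescoping then gives $\sqrt2\|a_0\|_2\le k\|a_0-\mathcal S_ja_0\|_2$, which is the claim.

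By Lemma 2.1, both vectors $\rho\pm R^{-5}(\rho-\delta)$ are thus profiles with central entry one. Inserting them in (2.8) and using (2.9) gives

$$|w[0]|\le R^{-30}E.$$

Lemma 2.4 with $c=\delta$ now gives $n^{-1}\sum_{\beta_i=0}z[i]\le2R^{-30}E$. At these sites $z=x$, and $\|x_-\|_1/n\le R^{-998}E$. So $n^{-1}\sum_{\beta_i=0}|z[i]|\le3R^{-30}E$. By Lemma 2.3(iii),

$$\frac1n\sum_{\beta_i=0}z[i]^2\le3R^{-29}E^2.$$

Lemma 2.3(iv) bounds the same quantity below by $E^2/4$. This contradiction completes the proof. ∎

### 2.4. Sharpness of the threshold.

In this subsection $v_i\equiv1$. By (1.3), every feasible pair with $\|a\|_2<\|a_0\|_2$ gives

$$\nu^*\le\frac{2\|x_-\|_1}{\|a_0\|_2^2-\|a\|_2^2}. \tag{2.10}$$

Our competitors use a filter that compares the local density of sources with the density of the surroundings.

**Lemma 2.5.** *Let $\rho$ be the autocorrelation of a nonnegative kernel. Let $0<t<1/2$, and let $r\ge1$ be an integer with $\sum_{|j|\le r}\rho[j]\ge\frac12\|\rho\|_1$. Put $m=\lceil40r/t^2\rceil$, assume $n>2m$, and let $c=(1-2t)\rho\mathbf 1_{[-r,r]}$. Let $\lambda$ be the probability vector proportional to $I'(c[j])$, and set*

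$$A=\langle\lambda,\rho\rangle,\qquad\tau=1-(1-t)A\in[t,1],\qquad w=\lambda-\tau U_m-(1-\tau)\delta.$$

*Then $\sum_jw[j]=0$, $\|w\|_1\le2$, $A\ge\|\rho\|_1/(4r+2)$, and $\langle w,\rho\rangle\ge tA/2$. Moreover, the set*

$$\mathcal B=\{i:\ x_0[i]=0,\ (w\otimes x_0)[i]<\theta tA/2\}$$

*satisfies $\mathbb E|\mathcal B|\le2ne^{-D(c)}$.*

*Proof.* The first two assertions are immediate. Put $P_l=\sum_{|j|\le r}\rho[j]^l$. The function $I'(y)/y$ is nondecreasing on $(0,1)$, so Chebyshev's sum inequality with weights $\rho[j]$ gives $A\ge P_2/P_1$. Since $P_1^2\le(2r+1)P_2$,

$$A\ge\frac{P_1}{2r+1},\qquad A^2\ge\frac{P_2}{2r+1}.$$

We have $2m+1\ge24(2r+1)/t^2$. Hence $\langle U_m,\rho\rangle\le2P_1/(2m+1)\le tA/2$, and

$$\langle w,\rho\rangle=tA-\tau\langle U_m,\rho\rangle\ge tA/2.$$

Let $d_j=I'(c[j])/\theta=\log\frac{1+qc[j]}{1-c[j]}$. A direct computation gives

$$\mathbb E\exp\big(d_j(\theta(1-c[j])-\beta_{i-j})\big)=e^{-I(c[j])}.$$

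Since $1-\langle\lambda,c\rangle=\tau+tA$, Markov's inequality yields

$$\mathbb P\big((\lambda\otimes x_0)[i]\le\theta(\tau+tA)\big)\le e^{-D(c)}.$$

The binomial Chernoff bound and (2.1) yield

$$\mathbb P\big((U_m\otimes x_0)[i]\ge\theta(1+tA/2)\big)\le e^{-\theta(2m+1)t^2A^2/12}\le e^{-2\theta P_2}\le e^{-D(c)}.$$

If neither event occurs, then $i\notin\mathcal B$. ∎

In both proofs below, we choose $t$ by $12\sqrt{2t}=s/2$. By (2.1) and the bound $D(\rho)\ge\theta\|\rho\|_2^2/2$,

$$D((1-2t)\rho)\ge(1-s/2)D(\rho). \tag{2.11}$$

Inverses are taken with respect to convolution and exist by Neumann series.

*Proof of Theorem 1.3.* Put $C_s=40/t^2$, and apply Lemma 2.5 to the autocorrelation of $a_1$. By (2.11) and continuity, all sufficiently small $\eta\ge0$ satisfy

$$D(c)\ge(1-s)H(a_0),\qquad 8\eta<\theta tA/2.$$

Let $V=(1-\eta)\delta+\eta U_m$. For small $\epsilon>0$, set

$$a=\mathcal S_ma_1\otimes(V-\epsilon w),\qquad x=(V-\epsilon w)^{-1}\otimes V\otimes x_0.$$

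Then $a\otimes x=b$ and $a\in\mathcal A_k$. If $\eta>0$, then $V$ is positive on the support of $w$, so $a\in\Omega_k$ for small $\epsilon$.

We have $x=x_0+\epsilon V^{-1}\otimes w\otimes x_0+O(\epsilon^2)$ and $\|V^{-1}\otimes w-w\|_1\le8\eta$. For small $\epsilon$, it follows that $x\ge0$ outside $\mathcal B$ and $x\ge-3\epsilon$ on $\mathcal B$. Also,

$$\|a_0\|_2^2-\|a\|_2^2\ge\epsilon\|a_1\|_2^2(tA-8\eta)-O(\epsilon^2)\ge\tfrac12\epsilon tA\|a_1\|_2^2.$$

Since $A\ge1/(6r)$ and $\|a_1\|_2^2\ge1/r$, (2.10) gives

$$\nu^*\le72r^2|\mathcal B|/t\le k^2|\mathcal B|/2.$$

Both assertions follow from the bound on $\mathbb E|\mathcal B|$. ∎

*Proof of Theorem 1.4.* Put $N=k-1$, and write $B_N[j]=2^{-N}\binom Nj$. The autocorrelation of $a_0=B_N$ is

$$\rho[j]=\binom{2N}{N+j}\Big/\binom{2N}N=\prod_{i=1}^{|j|}\frac{N-i+1}{N+i}\qquad(|j|\le N).$$

It is at most $e^{-j^2/(2N)}$, and it tends to $e^{-y^2}$ when $j/\sqrt N\to y$. Dominated convergence gives $H/\sqrt k\to\kappa$.

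*Recovery.* If $\alpha>\kappa$, Theorem 1.2 with arbitrarily small $s$ gives the lower bound on $\nu^*$ in (b), and uniqueness for small $\nu$. Uniqueness extends to every $0<\nu<\nu^*$. Indeed, by (1.3) and (2.10), a minimizer at such a weight has $\|a\|_2=\|a_0\|_2$ and $x\ge0$. It is therefore a minimizer at all smaller weights.

*A competitor.* Fix $s\in(0,1)$. Apply Lemma 2.5 with $r=\lceil K\sqrt N\rceil$, where $K$ is a large constant. For large $N$, its hypotheses hold and $D(c)\ge(1-s)H$. Moreover, $m=O(\sqrt N)$, and $A\ge A_0$ for a constant $A_0>0$, because $\|\rho\|_1\sim\sqrt{\pi N}$.

Let $F=B_{N-2m}$. For a small constant $\epsilon>0$, independent of $N$, define

$$a=\mathcal S_mF\otimes(\delta-\epsilon w),\qquad x'=(\delta-\epsilon w)^{-1}\otimes x_0,\qquad x=\mathcal S_{-m}B_{2m}\otimes x'.$$

Then $a\in\mathcal A_k$ and $a\otimes x=b$.

We have $\|x'-x_0-\epsilon w\otimes x_0\|_\infty\le8\epsilon^2$. So, for small $\epsilon$, $x'\ge0$ outside $\mathcal B$ and $x'\ge-1$ on $\mathcal B$. Hence $\|x_-\|_1\le|\mathcal B|$.

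The autocorrelation $\rho_F$ of $F$ satisfies $\|\rho_F-\rho\|_\infty\to0$, and $\|F\|_2/\|a_0\|_2\to1$. For $\epsilon<tA_0/10$ and large $N$, it follows that

$$\|a\|_2^2\le\|F\|_2^2\big(1-2\epsilon\langle w,\rho_F\rangle+4\epsilon^2\big)\le(1-\epsilon tA_0/2)\|a_0\|_2^2.$$

*Nonnegativity of $a$.* Since $t\le\tau\le1$,

$$F\otimes(\delta-\epsilon w)\ge F-\epsilon\,\lambda\otimes F+\epsilon t\,U_m\otimes F. \tag{2.12}$$

All three terms are symmetric about $i_0=N/2-m$, so we consider only $i\ge i_0$. For $i\ge i_0+3r$, unimodality gives

$$(\lambda\otimes F)[i]\le F[i-r],\qquad (U_m\otimes F)[i]\ge\frac r{2m+1}F[i-2r].$$

By log-concavity, $F[i-r]/F[i-2r]$ is nonincreasing until its numerator vanishes. At $i=\lceil i_0+Yr\rceil$, this ratio tends to $e^{-2K^2(2Y-3)}$ by the local limit theorem. The quantity $tr/(2m+1)$ has a positive limit. We can therefore fix $Y\ge3$ so that, for large $N$, the third term in (2.12) dominates the second at every $i\ge i_0+Yr$.

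For $i_0\le i\le i_0+Yr$, the local limit theorem gives $F[i]\ge c_1\max F$ with a constant $c_1>0$. If $\epsilon<c_1$, the first term dominates the second there. Hence $a\in\Omega_k$.

*Conclusion.* Now (2.10) gives $\nu^*\le4k|\mathcal B|/(\epsilon tA_0)$, and $\mathbb E|\mathcal B|\le2ne^{-(1-s)H}$. If $\alpha<\kappa$ and $s$ is small, then $\mathcal B$ is empty with probability tending to one. This proves (a). If $\alpha>\kappa$, Markov's inequality with arbitrarily small $s$ gives the upper bound in (b). ∎

## 3. Conclusion.

On random one-signed signals, the model (1.2) needs no separated sources. It is sound once the signal is long enough to contain dips shaped like the kernel's autocorrelation, provided the weight $\nu$ is small compared with the number of such dips. The dip entropy gives a sufficient length for every kernel. It gives the exact exponent in the settings of Theorems 1.3 and 1.4, where equal amplitudes are therefore the hardest case.

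The results are one-dimensional and noise-free. They describe the global minimizers of this model, and give neither an algorithm nor a lower bound for other estimators. Two cases remain open. For $\theta>1/2$, the coefficients in (1.4) change sign and the proof of Lemma 2.1 fails. For kernels with sharp edges, the constraint $a\ge0$ may lower the exponent below $H(a_0)$.
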